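\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{\large\textbf{The Cost of Sanitizing Only the Statistic: Minimax Bias of Positive Semidefinite Covariance Matrices under Pure Differential Privacy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sanitized statistics are expected to obey the same public constraints as the originals, and enforcing the constraints creates bias. Truncation, boundary inflated truncation and projection all receive the statistic and never look at the records behind it. We ask whether this restriction adds to the bias. We answer the question for the sample covariance matrix of $n\ge4$ records in the unit ball of $\mathbb R^d$, released as a positive semidefinite matrix under $\epsilon$-differential privacy with $\epsilon\le1$. Among sanitizers that see only the statistic, the least worst-case bias in spectral norm is
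\[
\min\left\{\frac{d}{n\epsilon},\ \frac{d^{1/3}}{(n\epsilon)^{2/3}},\ 1\right\}
\]
up to universal constants. We also find its order when the trace of the release is capped at any $T\ge4$, and bound the product of bias and error from below. With no cap and $n\epsilon\ge2$, a sanitizer that sees the records attains bias $O(\log^3(n\epsilon)/(n\epsilon))$ in every dimension. Thus, as $n\epsilon\to\infty$, vanishing worst-case bias requires $d=o(n^2\epsilon^2)$ in the first class and no condition on $d$ in the second. Our sanitizers release matrices of rank at most one and are not designed to have small variance.

\medskip\noindent
\textit{\textbf{keywords}}: bounding constraints, bias, covariance matrix, oblivious mechanism, minimax rate, asymptotic unbiasedness
\end{abstract}

\section{Introduction}

Differential privacy (DP) protects the individuals in a data set by randomizing what is released about them \citep{dwork}. The usual way to achieve it has two steps. The curator computes a statistic, and then passes its value to a sanitizer. When the statistic has publicly known constraints, the sanitizer must also keep its output legitimate. A variance should not be negative, and a covariance matrix should be positive semidefinite (PSD).

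\citet{liu} studied two ways of keeping Laplace noise inside an interval. The truncated mechanism redraws values that fall outside, and the boundary inflated truncated (BIT) mechanism moves them to the nearest endpoint. Both are biased unless the statistic lies at the midpoint, and both are asymptotically unbiased as the noise scale tends to zero. Liu applied them entry by entry to a $2\times2$ covariance matrix, and left open the theory of multivariable constraints and the sanitization of the matrix as a whole. Later, \citet{holohan} showed that truncation in general needs a larger noise scale to be private. \citet{mcglinchey} proved that every nonnegative post-processing of the Laplace mechanism is biased, and \citet{zhu} analyzed the bias caused by projecting noisy counts onto linear constraints.

The literature on covariance matrices has concentrated on error. Under pure DP, \citet{kapralov} and \citet{amin} use the exponential mechanism to sample eigenvectors. \citet{dorsi} attain the optimal spectral error, of order $d/(n\epsilon)$ for $n$ records in dimension $d$, by adding noise to the matrix; see also \citet{settling}. Error bounds do not determine the bias. Symmetric additive noise has none until its output is forced to be PSD.

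All of these procedures use the data only through the statistic. Such mechanisms are often called oblivious, and several results show that the restriction is harmless. This is so for a single count \citep{ghosh}, and essentially so for the worst-case error of linear queries on databases of unrestricted size \citep{bhaskara}. It is therefore natural to ask how much of the bias of a constrained release is due to the constraint, and how much to discarding the records before sanitization.

In this paper we answer this question for covariance matrices of records in a Euclidean ball, under pure DP with $\epsilon\le1$ and with bias measured in spectral norm. Our main result determines, up to universal constants, the least bias of a PSD sanitizer that sees only the statistic. It covers all dimensions and allows an upper bound on the released total variance. Without such a bound the rate is $d/(n\epsilon)$ up to $d=\sqrt{n\epsilon}$, then $d^{1/3}/(n\epsilon)^{2/3}$ up to $d=(n\epsilon)^2$, and constant afterwards. We then show that, in the same setting, access to the records removes the dependence on $d$ altogether. We know of no published determination of this rate, and of no published separation between the two classes in terms of bias.

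Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} defines the sanitizers and states the results. Section \ref{sec:ex} applies them to the statistics that Liu considered, and Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

A data set $\x=(x_1,\dots,x_n)$ consists of vectors in $\mathbb R^d$ with Euclidean norm $|x_i|\le1$. Two data sets are neighbors if one is obtained from the other by substituting one record. A sanitizer is a Markov kernel from data sets to outputs.

\begin{defn}[\textbf{$\epsilon$-differential privacy} \citep{dwork}]
A sanitizer $\mathcal R$ is $\epsilon$-DP if $\Pr(\mathcal R(\x)\in\mathcal A)\le e^\epsilon\Pr(\mathcal R(\x')\in\mathcal A)$ for all neighbors $\x,\x'$ and all measurable sets $\mathcal A$.
\end{defn}

We use two standard consequences. First, if $\x$ and $\x'$ differ in $h$ records and $f\ge0$, then
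\begin{equation}\label{eq:group}
\E f(\mathcal R(\x))\le e^{h\epsilon}\,\E f(\mathcal R(\x')).
\end{equation}
Second, sampling from a density proportional to $e^{-V_{\x}}$ is $\epsilon$-DP if $|V_{\x}-V_{\x'}|\le\epsilon/2$ everywhere for all neighbors \citep{mcsherry}.

Throughout, $n\ge4$, $0<\epsilon\le1$, and
\[
L=n\epsilon .
\]
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the PSD order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants.

\subsection{Global Sensitivity of the Covariance Matrix}

The statistic is $S=(n-1)^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. It satisfies $S\succeq0$ and $\tr S\le n/(n-1)\le4/3$. If $x_1$ is replaced by $x_1'$, then
\[
S-S'=n^{-1}\big\{(x_1-\bar x_-)(x_1-\bar x_-)^\top-(x_1'-\bar x_-)(x_1'-\bar x_-)^\top\big\},
\]
where $\bar x_-$ is the mean of the other records. This is the matrix form of an identity in the supplement of \citet{liu}. For neighbors it gives
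\begin{equation}\label{eq:sens}
\|S-S'\|\le4/n,\qquad \|S-S'\|_F\le4\sqrt2/n .
\end{equation}

\section{Sanitizers With and Without Access to the Records}\label{sec:main}

\subsection{Definitions}

\begin{defn}[\textbf{valid and statistic-only sanitizers}]
Let $4\le T\le\infty$. A sanitizer is \textbf{$T$-valid} if it is $\epsilon$-DP and its output $S^*$ always satisfies $S^*\succeq0$ and $\tr S^*\le T$. It is \textbf{statistic-only} if $S^*$ is obtained by applying a Markov kernel to $S$. Its worst-case bias and error are
\[
b=\sup_{\x}\|\E(S^*\mid\x)-S\|,\qquad \err=\sup_{\x}\E(\|S^*-S\|\mid\x),
\]
both taken to be infinite if $S^*$ is not integrable. We denote by $b_{\rm stat}(T)$ the infimum of $b$ over statistic-only $T$-valid sanitizers, and by $b_{\rm all}(T)$ the infimum over all $T$-valid sanitizers.
\end{defn}

The cap $T$ plays the part of the upper bound on a variance, and $T=\infty$ imposes the PSD constraint alone. The statistic-only class is not limited to post-processed additive noise. The distribution of the output may depend on $S$ in any way that DP permits.

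\begin{defn}[\textbf{three rank-one mechanisms}]\label{def:mech}\mbox{}
\begin{itemize}
\item[(a)] The \textbf{$t$ mechanism} sets $A=S+4(d+2)L^{-1}I$, draws $g\in\mathbb R^d$ from the density proportional to $(1+g^\top A^{-1}g)^{-(d+3)/2}$, and releases $gg^\top$.

\item[(b)] The \textbf{bounded-factor mechanism} has an integer parameter $20\le r\le d$. Put $\tau=2/r$ and $\sigma=24r\sqrt{d+1}/L$. Let $F=\phi(S)$, where $\phi(\lambda)=(\lambda-\tau)/\sqrt\lambda$ for $\lambda>\tau$ and $\phi(\lambda)=0$ otherwise. The mechanism releases $gg^\top$, where $g$ has density proportional to $e^{-V_S(g)}$ and
\begin{equation}\label{eq:V}
V_S(g)=\sqrt{d+1}\ \min_{|z|\le3\sqrt r}\Big(|z|^2+\sigma^{-2}|g-Fz|^2\Big)^{1/2}.
\end{equation}

\item[(c)] The \textbf{record-deletion mechanism} is defined for $L\ge40$. Put $m=\lfloor L/4\rfloor$ and $B=C_1\log^3m$, with $C_1\ge1$ a sufficiently large universal constant. Draw $m$ disjoint pairs of records uniformly at random, and let $y_i$ be half the difference within pair $i$. For $R\subseteq\{1,\dots,m\}$ let $A_R=BI+\sum_{i\notin R}y_iy_i^\top$. The mechanism releases $(2/m)gg^\top$, where $g$ has density proportional to $e^{-U(g)}$ and
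\begin{equation}\label{eq:U}
U(g)=\tfrac12\max_R\big\{g^\top A_R^{-1}g-|R|\big\}.
\end{equation}
\end{itemize}
\end{defn}

Mechanisms (a) and (b) are statistic-only. When $T$ is finite we reweight the output so that its trace is $0$ or $T$, which leaves its mean unchanged (Lemma \ref{lem:cap}).

The idea of releasing outer products of random vectors whose covariance is a regularized data matrix comes from \citet{blocki} and \citet{sheffet}, who use Gaussian vectors under approximate DP. Without the restriction on $z$, the density in (b) would be a $K$-norm density \citep{hardt} for a data-dependent ellipsoid. The restriction rarely binds, but it gives $V_S$ a bounded sensitivity. The maximum in \eqref{eq:U} is a Lipschitz extension over subsets of the data, in the spirit of \citet{rs}.

\subsection{Statistical Properties of the Sanitized Matrix}

We begin with the main result.

\begin{pro}[\textbf{minimax bias of statistic-only sanitizers}]\label{p:stat}
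For $n\ge4$, $d\ge1$, $0<\epsilon\le1$ and $4\le T\le\infty$,
\[
b_{\rm stat}(T)\ \asymp\ \rho:=\min\left\{1,\ \frac dL,\ \max\left\{\frac{d^{1/3}}{L^{2/3}},\ \frac{d}{L\sqrt T}\right\}\right\}.
\]
\end{pro}

The proof is in Appendix \ref{app:stat}. The exponent $1/3$ arises in the same way in both directions. For the upper bound, mechanism (b) discards eigenvalues below about $1/r$ and adds about $r^2d/L^2$ to every eigenvalue. For the lower bound, matrices with $r$ equal nonzero eigenvalues force a bias of order $\min\{1/r,\sqrt{rd}/L\}$. Both expressions are balanced at $r\asymp(L^2/d)^{1/3}$.

When $d$ is much larger than $\sqrt L$, Proposition \ref{p:stat} allows a bias far below $d/L$. The next result shows that a statistic-only sanitizer must pay for this in error. Its proof is in Appendix \ref{app:prod}.

\begin{pro}[\textbf{product of bias and error}]\label{p:prod}
For $n\ge4$ and $0<\epsilon\le1$, every statistic-only $\epsilon$-DP sanitizer with PSD output satisfies
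\[
b\cdot\err\ \gtrsim\ \min\{1,d/L\}^2 .
\]
\end{pro}

In particular, a statistic-only PSD sanitizer with error of order $\min\{1,d/L\}$ has a worst-case bias of the same order. No repair of an accurate noisy matrix can make it PSD, keep that order of error, and have a bias that is negligible by comparison.

We now drop the restriction to the statistic.

\begin{pro}[\textbf{bias with access to the records}]\label{p:all}
There is a universal constant $C$ such that the following hold for $n\ge4$, $0<\epsilon\le1$, $L\ge2$ and $4\le T\le\infty$.

\noindent(a) If $T\ge Cd(\log L)^3/L$, and in particular for every $d$ if $T=\infty$, then
\[
\frac1{17L}\le b_{\rm all}(T)\le C\,\frac{\log^3L}{L}.
\]
(b) If $T\le d/\{8(L+1)\}$, then $b_{\rm all}(T)\ge1/2$.
\end{pro}

The proof is in Appendix \ref{app:all}.

\begin{rem}[\textbf{the source of the gap}]
Let $v,v'$ be unit vectors whose angle has a small sine $t$. A data set with $k$ copies of $\pm v$ and one with $k$ copies of $\pm v'$ differ in all of these records. However, $vv^\top+tzz^\top=v'v'^\top+tyy^\top$ for suitable unit vectors $y,z$. Changing about $kt$ further pairs of records in each data set therefore makes their covariance matrices equal. A statistic-only sanitizer cannot distinguish the two modified data sets, so it must treat the original ones as if their distance were of order $kt+1$. A sanitizer that sees the records has no such obligation.
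\end{rem}

\begin{rem}[\textbf{population covariance}]
If the records are independent draws from a distribution on the unit ball with covariance $\Sigma$, then $\E S=\Sigma$ and hence $\|\E S^*-\Sigma\|\le b$. Our upper bounds therefore also bound the bias for $\Sigma$. The lower bounds concern the bias given the data.
\end{rem}

\section{Examples}\label{sec:ex}

The simulation studies of \citet{liu} concern covariance matrices and proportions. We compare the two classes of sanitizers analytically in both cases.

\subsection{Covariance Matrices}

For $d=1$, the BIT Laplace mechanism with scale $\lambda=4/L$ has bias at most $\lambda/2$, by Proposition 1 of \citet{liu}. For $L\ge2$ this is within a constant factor of the best possible, with or without the records. Table \ref{tab} shows what happens as $d$ grows.

\begin{table}[ht]
\centering
\caption{Order of the least worst-case bias under the PSD constraint alone, for $L\ge2$}\label{tab}
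\medskip
\begin{tabular}{lcc}
\hline
dimension & statistic only & with the records\\
\hline
$d\le\sqrt L$ & $d/L$ & $O(\log^3L/L)$\\
$\sqrt L\le d\le L^2$ & $d^{1/3}/L^{2/3}$ & $O(\log^3L/L)$\\
$d\ge L^2$ & $1$ & $O(\log^3L/L)$\\
\hline
\end{tabular}
\end{table}

Along a sequence with $L\to\infty$, we have $b_{\rm stat}(\infty)\to0$ if and only if $d=o(L^2)$, whereas $b_{\rm all}(\infty)\to0$ always. The gap does not depend on allowing very large outputs. With $T=4$ and $d$ a small constant multiple of $L/\log^3L$, the least bias is of order $1/\log^3L$ without the records and $O(\log^3L/L)$ with them.

\subsection{Proportions}

For categorical records, the vector of cell proportions determines the data set up to order. Permuting the records at random before applying a sanitizer therefore makes it statistic-only. This preserves $\epsilon$-DP and all output constraints. By convexity it does not increase the worst-case bias in any norm. So the two classes have exactly the same least bias for proportions, although the constraint is multivariable.

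\section{Discussion}\label{sec:disc}

We have found the order of the least bias with which a covariance matrix can be sanitized, under pure DP and the PSD constraint, by a procedure that receives only the matrix. When the trace is not capped, the growth of this bias with the dimension is due to the loss of the records. The constraint and DP together force only $1/(n\epsilon)$, up to logarithmic factors.

The lower bounds apply to all statistic-only procedures, including practical ones. The upper bounds describe what is possible for bias alone. A rank-one release is generally a poor estimate of $S$, our constants are large, and we do not claim that \eqref{eq:U} can be evaluated efficiently.

Several questions remain. We do not know whether any logarithm is needed in Proposition \ref{p:all}(a), nor over what range of errors Proposition \ref{p:prod} is sharp. We have also bounded the Euclidean norm of each record. Separate bounds on the attributes, together with an entrywise measure of bias, lead to a different problem.

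\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Proposition \ref{p:stat}}\label{app:stat}

Write $\rho_1=(d/L^2)^{1/3}$ and $\rho_2=d/(L\sqrt T)$.

\subsection{Lower Bound}

\begin{lem}\label{lem:scalar}
Every $\epsilon$-DP sanitizer with PSD output has $b\ge\min\{1,1/L\}/17$.
\end{lem}

\begin{proof}
Let $k=\lfloor\min\{1/\epsilon,n/2\}\rfloor\ge1$ and let $v$ be a unit vector. Compare the all-zero data set with the one having $k$ records $v$, $k$ records $-v$, and zeros elsewhere. The latter has $S=svv^\top$ with $s=2k/(n-1)\ge\min\{1/L,1/2\}$. Applying \eqref{eq:group} to $v^\top S^*v\ge0$ gives $s-b\le e^{2k\epsilon}b\le e^2b$. Finally, $2(1+e^2)<17$.
\end{proof}

The next lemma is the main step. Like the packing argument of \citet{kapralov}, it exploits the near-orthogonality of random subspaces. Here each subspace is compared with a nearby one, chosen according to the output.

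\begin{lem}\label{lem:key}
Let $r,k$ be positive integers with $800r\le d$ and $4kr\le n$, and put $s=2k/(n-1)$. Consider a statistic-only $\epsilon$-DP sanitizer with PSD output and $b\le s/800$. For an orthogonal projection $P$ of rank $r$, let $\E_P$ denote expectation when $S=sP$. Then
\[
\sup_P\E_P\tr S^*>\frac{rsd^2}{400\,\epsilon^2k^2}.
\]
If $r=1$, the same inequality holds with $\|S^*\|$ in place of $\tr S^*$.
\end{lem}

\begin{proof}
\emph{Step 1: rotating one direction.} The matrix $sP$ is attained by a data set. Take an orthonormal basis of the range of $P$, include $k$ copies of each basis vector and $k$ copies of its negative, and fill the rest with zeros. At least $2k$ records are zero.

Suppose $P'$ is another projection of rank $r$ with $P-P'=vv^\top-v'v'^\top$, where $v,v'$ are unit vectors whose angle has sine $t>0$. The nonzero eigenvalues of this difference are $\pm t$. Hence $P+tzz^\top=P'+tyy^\top$ for some unit vectors $y,z$.

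Let $h=\lceil kt\rceil\le k$. In the data set for $P$, replace $2h$ zeros by $h$ copies each of $\pm\sqrt{kt/h}\,z$. Do the same in the data set for $P'$, using $y$. Both new data sets have mean zero and covariance matrix $s(P+tzz^\top)$. Since the sanitizer is statistic-only, they have the same output distribution. Two applications of \eqref{eq:group} now show that any function $w(P)=\E_Pf(S^*)$ with $f\ge0$ satisfies
\begin{equation}\label{eq:lip}
e^{-4-\kappa t}\,w(P')\le w(P)\le e^{4+\kappa t}\,w(P'),\qquad\kappa=4\epsilon k .
\end{equation}

\emph{Step 2: averaging over subspaces.} Let $P$ project onto a uniformly random subspace $W$ of dimension $r$, and write $\langle\cdot\rangle$ for the average over $P$. Fix an orthogonal projection $Q$ of rank $q$, with $\min\{r,q\}=1$. We claim that every bounded $w$ as in Step 1 satisfies
\begin{equation}\label{eq:post}
\langle w(P)\tr(PQ)\rangle\le\Big(\frac{72rq}{d}+\frac{320\epsilon^2k^2}{d^2}\Big)\langle w(P)\rangle .
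\end{equation}
This is immediate if $q=d$ or $\langle w\rangle=0$, so we exclude these cases.

Put $t=\sqrt{\tr(PQ)}$. Then $t^2$ is distributed as $(Z_1^2+\dots+Z_{rq}^2)/|Z|^2$ for a standard Gaussian $Z\in\mathbb R^d$, and $0<t<1$ almost surely. This ratio is independent of $|Z|$, and $\E|Z|^2=d$. Jensen's inequality therefore gives
\[
\langle t\rangle\le\sqrt{rq/d},\qquad\langle e^{dt^2/4}\rangle\le\E e^{\chi^2_{rq}/4}=2^{rq/2}.
\]

Let $P'$ project onto $(I-Q)W$. As $QP$ has rank one, $W$ is the orthogonal sum of $W\cap\ker Q$ and a line spanned by a unit vector $v$ with $|Qv|=t$. The unit vector $v'=(I-Q)v/\sqrt{1-t^2}$ is also orthogonal to $W\cap\ker Q$. Thus $P-P'=vv^\top-v'v'^\top$ and $v^\top v'=\sqrt{1-t^2}$, so \eqref{eq:lip} applies.

Moreover, $P'$ is independent of $t$. Indeed, the orthogonal maps that fix the range of $Q$ pointwise preserve $t$ and the law of $W$, and they act transitively on the $r$-dimensional subspaces of $\ker Q$. Consequently
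\[
\langle w(P)e^{dt^2/4-\kappa t}\rangle\le e^42^{rq/2}\langle w(P')\rangle,\qquad
\langle w(P)\rangle\ge e^{-4-\kappa\sqrt{rq/d}}\langle w(P')\rangle .
\]
Let $\langle\cdot\rangle_w$ be the average weighted by $w(P)/\langle w\rangle$. Dividing, and applying Jensen's inequality again, we obtain
\[
\langle dt^2/4-\kappa t\rangle_w\le8+rq/2+\kappa\sqrt{rq/d}\le9rq+\kappa^2/(2d).
\]
Since $\kappa t\le dt^2/8+2\kappa^2/d$, it follows that $\langle t^2\rangle_w\le72rq/d+20\kappa^2/d^2$. This is \eqref{eq:post}.

\emph{Step 3: decomposing the output.} Write $S^*=\sum_{l=1}^dc_lQ_l$ measurably, with $c_l\ge0$ and $Q_l$ orthogonal projections. For the first assertion we use a spectral decomposition into rank-one terms, so that $\sum_lc_l=\tr S^*$. For the second we let $Q_l$ project onto the top $l$ eigenvectors and take $c_l=\lambda_l-\lambda_{l+1}$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues and $\lambda_{d+1}=0$. Then $\sum_lc_l=\|S^*\|$. In either case put $N=\sup_P\E_P\sum_lc_l$.

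Partition the projections that can occur into finitely many Borel cells, each of constant rank and of diameter at most $\eta$ in nuclear norm. Choose a point $Q^{(j)}$ in cell $j$, and let
\[
w_j(P)=\E_P\sum_lc_l\,\mathbf 1\{Q_l\in\text{cell }j\}.
\]
Then $\sum_jw_j(P)\le N$ and $\sum_jw_j(P)\operatorname{rank}Q^{(j)}=\tr\E_PS^*\le rs+db$. Also
\[
r(s-b)\le\tr(P\,\E_PS^*)\le\sum_jw_j(P)\tr(PQ^{(j)})+\eta N .
\]
Average over $P$, apply \eqref{eq:post} to each term, and let $\eta\to0$. This gives
\[
r(s-b)\le\frac{72r}{d}(rs+db)+\frac{320\epsilon^2k^2}{d^2}N .
\]
The hypotheses imply $rs+db\le ds/400$, so the first term on the right is at most $0.18rs$. The left side is at least $0.99rs$. Hence $320\epsilon^2k^2N/d^2>0.8rs$, as required.
\end{proof}

We now prove $b\gtrsim\rho$ for a statistic-only $T$-valid sanitizer. For $d<800$ this follows from Lemma \ref{lem:scalar}. For $d\ge800$ set
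\[
r=\Big\lfloor\min\Big\{\frac d{800},\frac1\rho\Big\}\Big\rfloor,\qquad
\mu=\min\Big\{\frac1{4r},\ \max\Big\{\frac{\sqrt{rd}}L,\frac{rd^2}{200L^2T}\Big\}\Big\},\qquad k=\lfloor n\mu\rfloor .
\]
Since $L\le n$, we have $1\le r\le1/\rho\le\max\{1,n/800,n^{2/3}/9\}\le n/4$. Thus $n\mu\ge1$, so that $k\ge n\mu/2$. Also $4kr\le n$.

Suppose $b\le s/800$, where $s=2k/(n-1)$. Then $\E_P\tr S^*\le\min\{ds/400,T\}$. By Lemma \ref{lem:key} and $s\ge2k/n$, both $k>\sqrt{rd}/\epsilon$ and $k>rd^2/(200n\epsilon^2T)$ hold. This contradicts $k\le n\mu$. Therefore $b>s/800\ge\mu/800$.

It remains to compare $\mu$ with $\rho$. We have $1/(4r)\ge\rho/4$. If $d/800\le1/\rho$, then $r\ge d/1600$ and $\sqrt{rd}/L\ge d/(40L)\ge\rho/40$. Otherwise $r\ge1/(2\rho)$. In that case $\rho\le\rho_1$ gives $\sqrt{rd}/L\ge\rho/\sqrt2$, and $\rho\le\rho_2$ gives $rd^2/(200L^2T)\ge\rho/400$. One of these two conditions holds by the definition of $\rho$. So $\mu\ge\rho/400$ in all cases.

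\subsection{Upper Bound}

\begin{lem}\label{lem:cap}
If an $\epsilon$-DP sanitizer with PSD output has $\E\tr S^*\le T/2<\infty$ on every data set, then some $T$-valid sanitizer has the same mean on every data set. It is statistic-only if the original one is.
\end{lem}

\begin{proof}
Give a set $\mathcal A$ of nonzero matrices the probability
\[
\E\big[T^{-1}\tr S^*\,\mathbf 1\{S^*\ne0,\ TS^*/\tr S^*\in\mathcal A\}\big].
\]
Put the remaining mass $1-p$ on the zero matrix, where $p=\E\tr S^*/T\le1/2$. The mean is unchanged, and \eqref{eq:group} gives the DP inequality for such sets $\mathcal A$. For neighbors we have $p\ge e^{-\epsilon}p'$ and $p'\le1-p'$. Hence $1-p\le(2-e^{-\epsilon})(1-p')\le e^\epsilon(1-p')$.
\end{proof}

\begin{lem}\label{lem:trim}
Let $g$ have density $f_0$, with $\E gg^\top=A$ and $\E(\theta^\top g)^4\le6(\theta^\top A\theta)^2$ for all $\theta$. Suppose that $0\le f\le f_0$, and that $f=f_0$ outside a set of $f_0$-probability at most $p\le1/2$. Then the density proportional to $f$ has a second moment matrix $A^*$ with
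\[
(1-\sqrt{6p})A\preceq A^*\preceq(1+2p)A .
\]
In particular, $\|A^*-A\|\le\sqrt{6p}\,\|A\|$.
\end{lem}

\begin{proof}
We have $1-p\le\int f\le1$. By the Cauchy--Schwarz inequality, $\int(\theta^\top g)^2f$ lies between $(1-\sqrt{6p})\theta^\top A\theta$ and $\theta^\top A\theta$. Divide, and use $(1-p)^{-1}\le1+2p\le1+\sqrt{6p}$.
\end{proof}

\noindent\textbf{The $t$ mechanism.} For neighbors, \eqref{eq:sens} gives $e^{-\eta}A\preceq A'\preceq e^\eta A$ with $\eta=\epsilon/(d+2)$. The normalizing factor of the density is proportional to $(\det A)^{-1/2}$. The log densities therefore differ by at most $\eta d/2+\eta(d+3)/2\le\epsilon$.

The vector $g$ is distributed as $A^{1/2}Z/\sqrt{\chi_3^2}$, with $Z$ an independent standard Gaussian vector. Since $\E(1/\chi^2_3)=1$, we have $\E gg^\top=A$. The bias is at most $12d/L$, and the expected trace is at most $4/3+12d^2/L$.

\medskip\noindent\textbf{The bounded-factor mechanism.} On $[0,\infty)$ the function $\phi$ is $\tau^{-1/2}$-Lipschitz and satisfies $\lambda-2\tau\le\phi(\lambda)^2\le\lambda$. Let $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ be the eigenpairs of $S$ and $S'$ for two neighbors. Then
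\[
\|F-F'\|_F^2=\sum_{i,j}\{\phi(\lambda_i)-\phi(\lambda_j')\}^2(u_i^\top u_j')^2\le\frac{\|S-S'\|_F^2}{\tau}\le\frac{16r}{n^2}.
\]
For fixed $z$, the square root in \eqref{eq:V} changes by at most $|(F-F')z|/\sigma$. Hence
\[
|V_S(g)-V_{S'}(g)|\le\sqrt{d+1}\cdot\frac{3\sqrt r\cdot4\sqrt r}{n\sigma}=\frac\epsilon2,
\]
and the mechanism is $\epsilon$-DP.

To find its mean, put $A=F^2+\sigma^2I$ and $\xi=A^{-1/2}g$, and let $\Pi$ project onto the range of $F$. The rank of $\Pi$ is at most $\tr S/\tau\le r$. Without the restriction on $z$, the minimum in \eqref{eq:V} equals $|\xi|$. It is attained at $z=FA^{-1/2}\xi$, whose norm is at most $|\Pi\xi|$. Thus
\[
V_S(g)\ge\sqrt{d+1}\,|\xi|,\qquad\text{with equality when }|\Pi\xi|^2\le9r .
\]

Let $f_0$ be the density of $g$ proportional to $\exp(-\sqrt{d+1}\,|\xi|)$. Under $f_0$ we can write $\xi=\sqrt\Gamma\,Z$, where $Z$ is standard Gaussian and $\Gamma\sim\chi^2_{d+1}/(d+1)$ is independent of $Z$. This follows from the identity
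\[
\int_0^\infty u^{-1/2}e^{-|\xi|^2/(2u)-(d+1)u/2}\,du\ \propto\ e^{-\sqrt{d+1}\,|\xi|}.
\]
So $f_0$ has second moment matrix $A$, and the fourth moment condition of Lemma \ref{lem:trim} holds because $3\E\Gamma^2\le6$.

If $|\Pi\xi|^2>9r$, then $\Gamma>3$ or $|\Pi Z|^2>3r$. The Chernoff bound gives $\Pr(\chi_j^2>3j)\le(3e^{-2})^{j/2}\le e^{-0.45j}$. As $r\le d$, Lemma \ref{lem:trim} applies with $p=2e^{-0.45r}$. For $r\ge20$ we have $\sqrt{6p}\le1/r$. Therefore
\begin{equation}\label{eq:bf}
b\le2\tau+\sigma^2+\frac{4/3+\sigma^2}{r}\le\frac6r+2\sigma^2,\qquad
\E\tr S^*\le1.4+1.05\,d\sigma^2,
\end{equation}
where $\sigma^2\le1152\,r^2d/L^2$.

\medskip\noindent\textbf{Choice of mechanism.} If $18d^2\le L$, then $\rho=d/L$. The $t$ mechanism has bias at most $12\rho$ and expected trace at most $2\le T/2$. For finite $T$ we apply Lemma \ref{lem:cap}.

Suppose $18d^2>L$. Then $1/d\le7\rho_1$ and $\max\{\rho_1,\rho_2\}\le3d/L$. Put
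\[
r_0=\min\{d,\ 1/\rho_1,\ 1/(90\rho_2)\},
\]
so that $\min\{1,1/r_0\}\lesssim\rho$. If $r_0<20$, release the zero matrix, whose bias is at most $4/3\lesssim\rho$.

Otherwise use the bounded-factor mechanism with $r=\lfloor r_0\rfloor$. From $r^3d\le L^2$ we get $\sigma^2\le1152/r$, so \eqref{eq:bf} gives $b\lesssim1/r\lesssim\rho$. For finite $T$, the inequality $r\le L\sqrt T/(90d)$ gives $d\sigma^2\le T/7$. The expected trace is then at most $1.4+0.15T\le T/2$, and Lemma \ref{lem:cap} completes the proof. \qed

\section{Proof of Proposition \ref{p:prod}}\label{app:prod}

We have $\err\ge b$, so Lemma \ref{lem:scalar} settles the case $d<800$. Let $d\ge800$, and assume that $b$ is finite, since otherwise there is nothing to prove. Put $k=\lceil400nb\rceil$ and $s=2k/(n-1)$. Lemma \ref{lem:scalar} gives $b\ge1/(17n)$, so $k\le800nb$ and $800b\le s\lesssim b$.

If $4k>n$, then $b>1/3200$ and the claim follows. Otherwise Lemma \ref{lem:key} applies with $r=1$ and gives
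\[
\err+s\ \ge\ \sup_P\E_P\|S^*\|\ >\ \frac{sd^2}{400\epsilon^2k^2}\ \gtrsim\ \frac{d^2}{L^2b}.
\]
Since $s\lesssim b\le\err$, we obtain $b\cdot\err\gtrsim d^2/L^2$. \qed

\section{Proof of Proposition \ref{p:all}}\label{app:all}

We use two published results.
\begin{itemize}
\item \emph{Amplification by sampling} \citep{balle}. Running an $\epsilon_0$-DP algorithm on a uniform sample of $n_0$ out of $n$ records, drawn without replacement, is $\log\{1+(n_0/n)(e^{\epsilon_0}-1)\}$-DP for substitution neighbors.
\item \emph{The dual Sudakov inequality} \citep{pajor}. For a seminorm $\psi$ on $\mathbb R^d$, the Euclidean unit ball is covered by at most $\exp\{C_0(\E\psi(Z))^2/\delta^2\}$ balls of $\psi$-radius $\delta$. Here $Z$ is standard Gaussian and $C_0$ is universal.
\end{itemize}

\noindent\textbf{Part a).} The lower bound is Lemma \ref{lem:scalar}. For $2\le L<40$ the zero matrix gives the upper bound. For $L\ge40$ we use the record-deletion mechanism, with $m\ge10$ and $|y_i|\le1$.

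\emph{Privacy.} Let $U_{-i}$ be the function \eqref{eq:U} formed without $y_i$. The sets $R$ containing $i$ contribute exactly $U_{-i}-1/2$ to the maximum. The other sets contribute at most $U_{-i}$, because $A_R\succeq A_{R\cup\{i\}}$. So $U_{-i}-1/2\le U\le U_{-i}$, and substituting one sampled record changes $U$ by at most $1/2$. The mechanism is thus $1$-DP on its sample. Since $2m/n\le\epsilon/2$ and $(e-1)/2<1$, it is $\epsilon$-DP on the whole data set.

\emph{Deletion rarely occurs.} Fix $y_1,\dots,y_m$, and write $A=A_\emptyset$ and $\ell=\log m$. We show that if $g\sim N(0,A)$, then with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:good}
g^\top(A_R^{-1}-A^{-1})g\le|R|\quad\text{for all }R .
\end{equation}
The argument is a chaining over nets in the maximum norm, a technique used by \citet{rv}.

Put $h=A^{-1}g$ and $\zeta_i=y_i^\top h$. The vector $\zeta$ is centered Gaussian. Its covariance matrix $(y_i^\top A^{-1}y_j)_{i,j}$ is at most $I$ and has diagonal entries at most $1/B$. Let $q_R=\sum_{i\in R}\zeta_iy_i$, so that $g=A_Rh+q_R$. Expanding the quadratic form gives
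\begin{equation}\label{eq:incr}
g^\top(A_R^{-1}-A^{-1})g=\sum_{i\in R}\zeta_i^2+q_R^\top A_R^{-1}q_R
=\sum_{i\in R}\zeta_i^2+\sup_{|v|=1}\frac{\big(\sum_{i\in R}\zeta_ia_i\big)^2}{B+\sum_{i\notin R}a_i^2},
\end{equation}
where $a_i=y_i^\top v$.

Apply the dual Sudakov inequality to $\psi(v)=\max_i|y_i^\top v|$, for which $\E\psi(Z)\le\sqrt{2\log(2m)}$. For each $j\ge1$ it gives a set of $\exp\{O(4^j\ell)\}$ vectors that approximates every such $a$ within $2^{-j}$ in each coordinate. Take an approximant of $a$ and shrink each coordinate toward zero by $2^{1-j}$, stopping at zero. Call the result $a^{(j)}$, and put $a^{(0)}=0$. For all $j\ge0$,
\[
|a_i^{(j)}|\le|a_i|,\qquad|a_i^{(j)}-a_i|\le3\cdot2^{-j},\qquad a_i^{(j)}=0\ \text{ if }|a_i|\le2^{-j}.
\]
As $v$ varies, $D_j=a^{(j)}-a^{(j-1)}$ takes at most $\exp\{O(4^j\ell)\}$ values, and these do not depend on $g$. By Gaussian tail bounds and a union bound, there is a universal $C_2$ such that, with probability at least $1-m^{-2}$,
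\[
\max_i|\zeta_i|\le C_2\sqrt{\ell/B},\qquad|\zeta^\top D_j|\le C_22^j\sqrt\ell\,|D_j|\quad\text{for all }v\text{ and all }j\ge1 .
\]
We work on this event.

Fix $v$ and a set $R$ of size $k\ge1$, and put $\nu=B+\sum_{i\notin R}a_i^2$. Let $J\ge0$ be the least integer with $4^J\ge k/\nu$. Then $J\lesssim\ell$, and $4^J<4k/\nu$ if $J\ge1$.

For $1\le j\le J$, at most $k+4^j\nu\le5k$ coordinates of $a$ exceed $2^{-j}$ in absolute value. The vector $D_j$ is supported on these, and its entries are at most $9\cdot2^{-j}$ in absolute value. Summing over $j$ gives
\[
|\zeta^\top a^{(J)}|\le9C_2J\sqrt{5k\ell}.
\]
Next, $\sum_{i\in R}|a_i-a_i^{(J)}|\le3k2^{-J}\le3\sqrt{k\nu}$. The sum $\sum_{i\notin R}|a_i^{(J)}|$ is zero if $J=0$, and is at most $2^J\nu\le2\sqrt{k\nu}$ otherwise. Since $\nu\ge B$, these bounds give
\[
\Big|\sum_{i\in R}\zeta_ia_i\Big|\le9C_2J\sqrt{5k\ell}+5C_2\sqrt{k\nu\ell/B}\ \lesssim\ \sqrt{k\nu\ell^3/B}.
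\]
The right side of \eqref{eq:incr} is therefore at most a universal constant times $k\ell^3/B$. Taking $C_1$ at least this constant proves \eqref{eq:good}.

\emph{Bias and trace.} We always have $U(g)\ge\frac12g^\top A^{-1}g$, with equality under \eqref{eq:good}. So Lemma \ref{lem:trim} applies to the $N(0,A)$ density with $p=m^{-2}$. Writing $G=\sum_iy_iy_i^\top$, we obtain
\[
\|\E(gg^\top\mid y_1,\dots,y_m)-G\|\le B+\sqrt6\,(m+B)/m\le4B .
\]
The average of $(x_i-x_j)(x_i-x_j)^\top$ over $i\ne j$ is $2S$, so $\E G=mS/2$. Hence $b\le8B/m\lesssim\log^3L/L$.

The same lemma gives $\E\tr S^*\le1.02(4/3+2dB/m)\le1.4+2.1\,dB/m$. This is at most $T/2$ when $T\ge\max\{4,14dB/m\}$, which holds under the hypothesis if $C$ is large enough. For finite $T$ we then apply Lemma \ref{lem:cap}.

\medskip\noindent\textbf{Part b).} For a unit vector $v$, take $\lfloor n/2\rfloor$ copies each of $v$ and $-v$, and one zero record if $n$ is odd. Then $v^\top Sv\ge1$. Let $v$ be uniformly distributed, and define the weights $w_j(v)$ from a rank-one decomposition of $S^*$ as in Step 3 of Lemma \ref{lem:key}.

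Any two data sets differ in at most $n$ records, so $w_j(v)\le e^L\langle w_j\rangle$ by \eqref{eq:group}. For a cell with $\langle w_j\rangle>0$, put $t^2=v^\top Q^{(j)}v$. Then $\langle e^{dt^2/4}\rangle_{w_j}\le\sqrt2\,e^L$, and Jensen's inequality gives $\langle t^2\rangle_{w_j}\le4(L+1)/d$. Sum over the cells, using $\sum_jw_j\le T$, and let their diameter tend to zero. We obtain
\[
1-b\le\langle v^\top\E(S^*\mid v)\,v\rangle\le4T(L+1)/d\le1/2 .
\]
This completes the proof. \qed

\end{document}
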